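# Uniform Inference in Series Estimation When Only the Largest Model Is Undersmoothed: The Sharp Factor One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conventional uniform confidence band in series regression is centered at one undersmoothed fit with $\bar K$ terms. Its half-width is about $\sqrt{2\log\bar K}$ standard errors. This paper determines how much can be gained from smaller models whose bias is unrestricted.

I first prove a finite-sample inequality. For jointly normal estimates $Y_t$ with variances at most one and arbitrary correlations, $(Y_t+\max_sY_s)/2+z_{1-\alpha}$ bounds all the means simultaneously with probability at least $1-\alpha$, for $\alpha\le1/2$. This leads to a band centered at the average of two fits. For regular bases such as splines, under moment, rate and standard error conditions, intersecting it with the conventional band leaves asymptotic coverage unchanged. The width is asymptotically halved if some much smaller model is adequate.

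Under homoskedastic normal errors, I show that the factor one half cannot be improved at any regression function. The width is also minimax, to first order, at every degree of inadequacy of the smaller model. A version that uses no standard errors is valid for normal errors with an unknown covariance matrix whose eigenvalues are bounded above and away from zero.

*Keywords:* Nonparametric series regression, Uniform confidence band, Specification search, Undersmoothing, Simultaneous inference.

*JEL classification:* C12, C14.

## 1 Introduction

Consider the regression model

$$y_i=g_0(x_i)+\varepsilon_i,\qquad E(\varepsilon_i|x_i)=0,\qquad i=1,\dots,n. \tag{1.1}$$

A researcher computes series estimates $\widehat g_K$ for several numbers of terms $K$. She is willing to assume that the largest model, with $\bar K$ terms, has negligible bias. She is not willing to assume this of the others. Can the smaller models still sharpen her inference?

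Kang (2017) raises this question. He inverts the infimum of the t-statistics over $K$ with a critical value below the normal one, and in his application the resulting interval is tighter than that of the largest model. It has nominal asymptotic coverage if every model is undersmoothed. If only the largest is (his Assumption 3.5), his Corollary 5.1 guarantees nominal coverage only with the normal critical value. The interval then contains that of the largest model. At a single point little more is possible: by Pratt (1961), a valid 95% interval for a normal mean can save only about 15% in expected length, even at one favored parameter value.

This paper answers the question for uniform confidence bands, where the gain is much larger. To see the idea, ignore the sampling error of the small model. Write $\widehat g_{\bar K}=g_0+e$ and $\widehat g_K=g_0+b$, where $e$ is noise and $b$ is an unknown bias. Then

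$$\frac{\widehat g_K+\widehat g_{\bar K}}2-g_0=\frac{b+e}2,\qquad \frac{\widehat g_K-\widehat g_{\bar K}}2=\frac{b-e}2 .$$

If $e$ is symmetric, these two random functions have the same distribution. Half the gap between the fits is therefore an observed draw from the error distribution of their average, with the bias included. One draw is enough, because the supremum of a Gaussian process varies little.

I obtain four results.

First, I turn this observation into a finite-sample inequality for arbitrary jointly normal estimates. It gives simultaneous bounds with the *pointwise* critical value and uses no information about correlations. The one-sided bound is the smallest valid one among continuous, translation equivariant functions of an estimate and of the smallest and largest estimates.

Second, I construct a band for series regression with heteroskedastic, non-normal errors. Under the conditions of Sections 2 and 4, it lies inside the conventional band and has the same asymptotic coverage, whatever the bias of the smaller models. Its half-width in standard errors is at most

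$$\min\{c_n,\;H/2\}+o_p(c_n),\qquad c_n=\sqrt{2\log\bar K},$$

where $H$ is the largest studentized gap between $\widehat g_{\bar K}$ and a fit with $o(\bar K)$ terms. If that fit is adequate, $H$ is at most about $c_n$, and half of the conventional width is removed.

Third, I show under homoskedastic normal errors that this formula is sharp. At *every* regression function, a valid band must have half-width $c_n/2$ to first order, at most points and with asymptotic probability $1-\alpha$. For $1<h\le2$, it must in the same sense have half-width $hc_n/2$ at some function for which $H\le hc_n$.

Fourth, I give a band computed from the two fitted curves alone. It is valid for normal errors with unknown dependence, provided the eigenvalues of their covariance matrix are bounded above and away from zero.

### 1.1 Related literature

Uniform bands for series estimators are developed by Belloni, Chernozhukov, Chetverikov and Kato (2015). Kang (2021) makes them uniform in $K$ as well, which enlarges the critical value. Freyberger and Rai (2018) and Montiel Olea and Plagborg-Møller (2019) study optimality among bands that shift with a given estimator. The band proposed here lies outside that class.

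Low (1997) shows that honest intervals cannot adapt to smoothness in rate. The closest earlier work is Genovese and Wasserman (2008). For $N$ unrestricted normal means, they show that the expected maximal width of a valid band is at least of order $\sqrt{\log N}$ at every mean vector, so the Bonferroni band is optimal up to a constant. I find the sharp constant for series regression, show that the conventional band misses it by a factor of two, and prove the lower bound at most points rather than only at the widest one.

Narrower bands are known under weaker requirements. Giné and Nickl (2010) and Chernozhukov, Chetverikov and Kato (2014) exclude functions that are not self-similar. Cai, Low and Ma (2014) cover most points rather than all. Zrnic and Fithian (2024) cover selected targets. I keep simultaneous coverage and add no restriction on $g_0$.

Confidence sets that are small near a favored point go back to Pratt (1961). Brown, Casella and Hwang (1995) and Tseng and Brown (1997) treat the multivariate case with known spherical covariance. Arlot, Blanchard and Roquain (2010) use symmetry and concentration to handle unknown correlations when replicated observations are available.

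The proofs use the Gaussian isoperimetric inequality (Borell (1975)), the smoothing of maxima in Chernozhukov, Chetverikov and Kato (2013), and a randomized Lindeberg argument like that of Deng and Zhang (2020). The lower bound uses sparse mixtures as in Ingster (1997) and Donoho and Jin (2004). For the factor one half, the least favorable mixture sits where the two pieces of their detection boundary meet.

Section 2 sets out the model. Section 3 gives the reflection inequality. Section 4 constructs the band, and Section 5 gives the lower bounds. Section 6 treats dependent errors, and Section 7 concludes. All proofs are in Appendix A.

### 1.2 Notation

I write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the supremum norm. $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_\tau=\Phi^{-1}(\tau)$. $TV$ denotes total variation distance. $C$ is a positive constant that does not depend on $n$ and may change from line to line. The level $\alpha\in(0,1/2)$ is fixed.

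The distribution of the data may change with $n$. The results are therefore uniform over any class on which the assumptions hold uniformly.

## 2 Model framework and estimation

Let $\mathcal X=[0,1]^d$ and $X=(x_1,\dots,x_n)$. The nonrandom set $\mathcal K_n$ consists of $\bar K$ and $M\ge1$ smaller numbers of terms. For $K\in\mathcal K_n$, let $P_K(x)$ be a vector of $K$ basis functions with span $\mathcal S_K$. The spans need not be nested. Without loss of generality, $E[P_K(x_i)P_K(x_i)']=I$.

Let $P^K$ be the $n\times K$ regressor matrix and $\widehat Q_K=P^{K\prime}P^K/n$. The least squares estimator is

$$\widehat g_K(x)=w_K(x)'y,\qquad w_K(x)=P^K\widehat Q_K^{-1}P_K(x)/n .$$

Its error splits into noise and conditional bias:

$$\widehat g_K-g_0=e_K+b_K,\qquad e_K(x)=w_K(x)'\varepsilon .$$

Let $s_K^2(x)=\operatorname{Var}(e_K(x)|X)$, and define

$$\|f\|_s=\sup_{x\in\mathcal X}\frac{|f(x)|}{s_{\bar K}(x)},\qquad H_K=\|\widehat g_{\bar K}-\widehat g_K\|_s,\qquad c_n=\sqrt{2\log\bar K}.$$

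**Assumption 2.1.** *(Design and basis)*

*(i) The $x_i$ are i.i.d. with a density on $\mathcal X$ between $1/C$ and $C$, and $g_0$ is bounded.*

*(ii) For all $K\in\mathcal K_n$ and $x,x'\in\mathcal X$,*

$$K/C\le\|P_K(x)\|^2\le CK,\qquad \|P_K(x)-P_K(x')\|\le CK^{1/2+1/d}\|x-x'\|.$$

*(iii) $\log M=o(\log n)$, and $n^\gamma\le\bar K\le n^{1-2/q-\gamma}$ for some $\gamma>0$ and $q\ge3$.*

**Assumption 2.2.** *(Errors) The pairs $(y_i,x_i)$ are i.i.d., $E(\varepsilon_i^2|x_i)\ge1/C$, and $E(|\varepsilon_i|^q|x_i)\le C$.*

Assumption 2.1(ii) holds for tensor products, with equal resolution in each coordinate, of trigonometric series or of continuous splines with evenly spaced knots. It excludes power series. With normal errors, $q$ may be taken arbitrarily large.

## 3 A reflection inequality

The first result does not depend on the regression model.

**Theorem 3.1.** *Let $Y_t=\theta_t+Z_t$, where $t$ ranges over a finite or countable set and the $\theta_t$ are constants. Suppose the $Z_t$ are jointly normal with mean zero and variances at most one, and $\sup_t|Y_t|<\infty$ almost surely.*

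*1. For every $z\ge0$, each of the following events has probability at least $\Phi(z)$:*

$$\theta_t\le\tfrac12\big(Y_t+\sup_sY_s\big)+z\quad\text{for all }t, \tag{3.1}$$

$$\big|\theta_t-\tfrac12Y_t\big|\le\tfrac12\sup_s|Y_s|+z\quad\text{for all }t. \tag{3.2}$$

*2. Let $U(y,\underline y,\bar y)$ be continuous on $\{\underline y\le y\le\bar y\}$, with $U(y+a,\underline y+a,\bar y+a)=U(y,\underline y,\bar y)+a$ for all $a$. Suppose that*

$$P\big(\theta_t\le U(Y_t,\min_sY_s,\max_sY_s)\text{ for all }t\big)\ge1-\alpha$$

*for every finite index set, mean vector and correlation matrix, with unit variances. Then $U(y,\underline y,\bar y)\ge\frac12(y+\bar y)+z_{1-\alpha}$ everywhere.*

With a single estimate, (3.1) is the usual one-sided bound. With many estimates the critical value stays the same, and the whole correction for multiplicity is read from the observed maximum. A table of estimates and standard errors is all that is needed. Any nonrandom guess of the means may be subtracted first. The guess affects the width but not the guarantee.

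**Remark 3.1** (Finite samples)**.** The term $z$ is of lower order, but its relative size falls slowly. For 100 independent estimates with zero means, the expected half-width of (3.2) at the 95% level is about 3.0. The conventional critical value is about 3.5. The factor one half below is a limit.

## 4 Confidence band

### 4.1 Construction

Let $\widehat s_K(x)$ be the heteroskedasticity-robust standard error of $\widehat g_K(x)$, computed with the residuals of the largest model. I allow a known bias bound $B_n$ for that model. Undersmoothing is the case $B_n=0$.

**Assumption 4.1.** *(Bias of the largest model) $\|b_{\bar K}\|_s\le B_n+o_p(1/c_n)$ for known constants $0\le B_n\le Cc_n$.*

**Assumption 4.2.** *(Standard errors) $\max_{K\in\mathcal K_n}\sup_x|\widehat s_K(x)/s_K(x)-1|=o_p(1/c_n^2)$.*

Conditions of this kind are standard for uniform bands; see Belloni et al. (2015) and Kang (2021). Nothing is assumed about $b_K$ for $K<\bar K$.

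Let $c^{\sup}_{1-\alpha}$ be the $1-\alpha$ quantile of the supremum of the absolute value of a centered, unit-variance Gaussian process with the conditional correlations of $e_{\bar K}$. Let $\widehat c$ be any estimate with $\widehat c/c^{\sup}_{1-\alpha}\to_p1$. The conventional band is

$$CB_{\mathtt{sup}}(x)=\big[\widehat g_{\bar K}(x)\pm(\widehat c+B_n)\widehat s_{\bar K}(x)\big].$$

Choose $\alpha_n\in(0,\alpha]$ with $\log(1/\alpha_n)=o(\log n)$, and put $z_n=z_{1-\alpha_n/M}$. Then $z_n=o(c_n)$. For $K<\bar K$, define

$$\widehat H_K=\sup_x\frac{|\widehat g_{\bar K}(x)-\widehat g_K(x)|}{\widehat s_{\bar K}(x)},\qquad \widehat\pi_K=\sup_x\frac{\widehat s_K(x)}{\widehat s_{\bar K}(x)},$$

and the *midpoint band*

$$CB_K(x)=\Big[\frac{\widehat g_{\bar K}(x)+\widehat g_K(x)}2\pm\Big(\frac{\widehat H_K}2+z_n+2\widehat\pi_Kc_n+B_n\Big)\widehat s_{\bar K}(x)\Big]. \tag{4.1}$$

The term $2\widehat\pi_Kc_n$ allows for the sampling error of the smaller model. If $\widehat H_K>3c_n$, that model is of no use, and I set $CB_K(x)=\mathbb R$.

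### 4.2 Coverage and width

**Theorem 4.1.** *Under Assumptions 2.1, 2.2, 4.1 and 4.2,*

$$P\big(g_0(x)\in CB_K(x)\text{ for all }x\in\mathcal X\text{ and all }K\in\mathcal K_n\setminus\{\bar K\}\big)\ge1-\alpha_n-o(1).$$

Coverage is simultaneous in $K$, so the smaller model may be chosen from the data in any way. The bands may also be intersected. Define

$$CB(x)=CB_{\mathtt{sup}}(x)\cap\bigcap_{K<\bar K}CB_K(x),\qquad W_n=\sup_x\frac{\text{length of }CB(x)}{2\,\widehat s_{\bar K}(x)}.$$

**Corollary 4.1.** *Suppose the assumptions of Theorem 4.1 hold and $\alpha_n\to0$.*

*1. The simultaneous coverage probabilities of $CB$ and $CB_{\mathtt{sup}}$ differ by $o(1)$. The half-width of $CB_{\mathtt{sup}}$ is $B_n+c_n+o_p(c_n)$ standard errors.*

*2. For any nonrandom $K_n\in\mathcal K_n$ with $K_n/\bar K\to0$,*

$$W_n\le B_n+\min\{c_n,H_{K_n}/2\}+o_p(c_n).$$

*3. If in addition*

$$\|b_{\bar K}\|_s+\|b_{K_n}\|_s=o_p(c_n), \tag{4.2}$$

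*then $W_n\le B_n+c_n/2+o_p(c_n)$.*

The researcher need not know $K_n$, or whether a model satisfying (4.2) exists.

**Remark 4.1** (Splines)**.** Suppose $g_0$ has Hölder smoothness $p$ and the splines are of sufficient order. Then $\|b_K\|_\infty=O_p(K^{-p/d})$ (Huang (2003)), and the usual undersmoothing condition is $c_n\sqrt{n/\bar K}\,\bar K^{-p/d}\to0$. If $\mathcal K_n$ is a geometric grid, this condition implies (4.2) for some $K_n$ with $K_n/\bar K\to0$ slowly. The width is then halved.

**Remark 4.2** (Using fewer terms instead)**.** Replacing $\bar K$ by $\bar K/4$ would also halve the width, but it requires the bias at $\bar K/4$ to be negligible. The band $CB$ does not. The gain also survives when the number of terms is tuned to a bias bound. The minimum over $K$ of $AK^{-p/d}+c\sqrt{K/n}$ is proportional to $(c^2/n)^{p/(2p+d)}$. Halving $c$ therefore has the same effect as quadrupling $n$.

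## 5 Lower bounds

In this section the errors are i.i.d. $N(0,\sigma^2)$ and independent of $X$, with $\sigma>0$ fixed. I write $P_g$ for the distribution of the data when the regression function is $g$. A competing band $[L,U]$ is any pair of jointly measurable functions of $x$ and the data. It may use knowledge of $\sigma$, of the design density and of $g_0$ itself. I require only that

$$\liminf_{n\to\infty}\ \inf_{g\in g_0+\mathcal S_{\bar K}}P_g\big(L(x)\le g(x)\le U(x)\text{ for all }x\big)\ge1-\alpha. \tag{5.1}$$

Adding an element of $\mathcal S_{\bar K}$ to $g_0$ changes neither the bias nor the residuals of the largest model. Hence (5.1) is necessary for any band whose validity rests on that model alone.

Let $\mathcal W(r,\epsilon)$ be the event that $U(x)-L(x)\ge2rc_ns_{\bar K}(x)$ for all $x$ outside a set of Lebesgue measure at most $\epsilon$.

**Theorem 5.1.** *Suppose Assumption 2.1 holds, the errors are homoskedastic normal, and $[L,U]$ satisfies (5.1). Fix $\epsilon\in(0,1/2)$.*

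*1. Whatever $g_0$ is,*

$$\liminf_{n\to\infty}P_{g_0}\big(\mathcal W(1/2-\epsilon,\epsilon)\big)\ge1-\alpha .$$

*2. Suppose $K_n\in\mathcal K_n$ is nonrandom, $K_n/\bar K\to0$, and $g_0$ satisfies (4.2). For every $h\in(1,2]$ there are $g_n\in g_0+\mathcal S_{\bar K}$ such that*

$$P_{g_n}(H_{K_n}\le hc_n)\to1,\qquad \liminf_{n\to\infty}P_{g_n}\big(\mathcal W(h/2-\epsilon,\epsilon)\big)\ge1-\alpha .$$

With $B_n=0$, the first part matches Corollary 4.1.3 and the second matches Corollary 4.1.2. The upper bounds hold at every point and the lower bounds at most points, so the conclusion is the same for maximal and for average width. The probability $1-\alpha$ cannot be raised, because a valid band may collapse with probability $\alpha$.

**Remark 5.1** (Why one half)**.** Add $\bar K^{a}$ spikes of height $rc_n$ standard errors to $g_0$, at random locations. If $a>r^2$, noise completely hides some of them, and the band must be wide enough to contain a spike almost anywhere. If $a+r^2<1/2$, the data do not reveal that any spikes were added. Both inequalities can hold exactly when $r<1/2$.

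## 6 Extension: dependent errors

The leading term of the half-width in (4.1) is a gap between two fits. This suggests that standard errors can be dropped altogether, which is useful when the dependence in the errors is unknown.

**Assumption 6.1.** *Given $X$, $\varepsilon\sim N(0,\Omega)$, where the eigenvalues of $\Omega$ lie in $[1/C,C]$.*

No ordering, distance or cluster structure is imposed on $\Omega$. Let $R_n=\sqrt{\bar K\log\bar K/n}$.

**Theorem 6.1.** *Suppose Assumptions 2.1 and 6.1 hold and $\|b_{\bar K}\|_\infty=o_p(R_n)$. Let $K_n\in\mathcal K_n$ be nonrandom with $K_n/\bar K\to0$. For every fixed $\epsilon>0$, the band*

$$\frac{\widehat g_{\bar K}(x)+\widehat g_{K_n}(x)}2\pm\Big(\frac12+\epsilon\Big)\|\widehat g_{\bar K}-\widehat g_{K_n}\|_\infty$$

*covers $g_0$ on $\mathcal X$ with probability tending to one. If also $\|b_{K_n}\|_\infty=o_p(R_n)$, its half-width is $(1/2+\epsilon+o_p(1))\|\widehat g_{\bar K}-g_0\|_\infty$.*

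In the second case the band is about half as wide as the narrowest constant-width band around $\widehat g_{\bar K}$ that contains $g_0$.

## 7 Conclusion

Smaller series models can substantially narrow a uniform band even when nothing is assumed about their bias. The method is to center the band at the average of a small fit and the largest fit, and to use half of their largest gap as the leading term of the half-width. Under the stated regularity conditions this removes up to half of the conventional width with no loss of asymptotic coverage. Under homoskedastic normal errors, no valid band removes more to first order. I have not optimized the lower-order terms in (4.1), which matter in moderate samples, and the series results do not cover power series.

## A Proofs

I abbreviate "with probability approaching one" as w.p.a.1.

### A.1 Proof of Theorem 3.1

*Part 1.* Suppose first that the index set is finite. Write $Z=AG$, where $G$ is standard normal and the rows of $A$ have norm at most one. The function

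$$\Delta(G)=\max_t(\theta_t-Z_t)-\max_t(\theta_t+Z_t)$$

is odd and 2-Lipschitz. Since it is odd, the set $\{\Delta\le0\}$ has probability at least $1/2$.

The Gaussian isoperimetric inequality states that the closed $z$-neighborhood of a set of standard normal measure at least $1/2$ has measure at least $\Phi(z)$. Hence $P(\Delta\le2z)\ge\Phi(z)$. Because $\theta_t-Z_t=2\theta_t-Y_t$, the event $\{\Delta\le2z\}$ is (3.1).

For a countable index set, the two suprema have the same distribution and are finite almost surely. The values of $\Delta$ on increasing finite subsets converge, and Fatou's lemma gives $P(\Delta>2z)\le\bar\Phi(z)$.

Applying (3.1) to the enlarged family $\{Y_t,-Y_t\}$ gives (3.2).

*Part 2.* Fix $\underline y\le y\le\bar y$. Let $G_0,G_1,\dots$ be independent standard normal variables, and put $\delta=(\bar y-y)/(2\sqrt{2\log N})$. For large $N$, set

$$Y_0=\underline y+G_0,\qquad Y_t=\frac{y+\bar y}2+\sqrt{1-\delta^2}\,G_0+\delta G_t\quad(1\le t\le N).$$

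As $N\to\infty$,

$$\Big(\min_{t\ge1}Y_t,\ \min_{t\ge0}Y_t,\ \max_{t\ge0}Y_t\Big)\to_p(y+G_0,\ \underline y+G_0,\ \bar y+G_0).$$

Simultaneous coverage includes the index that attains $\min_{t\ge1}Y_t$, whose mean is $(y+\bar y)/2$. By continuity and equivariance,

$$P\big((y+\bar y)/2\le U(y,\underline y,\bar y)+G_0\big)\ge1-\alpha .$$

This is the claim. *Q.E.D.*

### A.2 Preliminary lemmas

By the matrix Bernstein inequality (Tropp (2015), Theorem 6.1.1) and a union bound, the event

$$\mathcal E_n=\Big\{\max_{K\in\mathcal K_n}\|\widehat Q_K-I\|\le C\sqrt{\bar K\log n/n}\Big\}$$

holds w.p.a.1. The bounds below are conditional on $X$ and uniform over $\mathcal E_n$.

Put $a_K(x)=w_K(x)/s_K(x)$ and $Z_K(x)=a_K(x)'\varepsilon$. Under Assumption 2.2 or 6.1, the eigenvalues of $\operatorname{Var}(\varepsilon|X)$ lie in $[1/C,C]$. The formula for $w_K$ and Assumption 2.1 then give

$$s_K(x)\asymp\|w_K(x)\|\asymp\sqrt{K/n},\qquad\|a_K(x)-a_K(x')\|\le C\bar K^{1/d}\|x-x'\|, \tag{A.1}$$

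$$\|v\|_\infty\le C\sqrt{\bar K/n}\,\|v\|\quad\text{for $v$ in the column space of }P^K, \tag{A.2}$$

$$\int(a_{\bar K}(x)'v)^2dx\le C\|v\|^2/\bar K\quad\text{for }v\in\mathbb R^n. \tag{A.3}$$

For (A.3), note that $\int(w_K(x)'v)^2dx\le C\|\widehat Q_K^{-1}P^{K\prime}v/n\|^2\le C\|v\|^2/n$.

I use two regular grids in $\mathcal X$:

- The fine grid $\Gamma_1$ has mesh of order $n^{-3}$ and at most $Cn^{3d}$ points.
- The coarse grid $\Gamma_0$ has mesh of order $\bar K^{-1/d}(\log\bar K)^{-3}$ and $\bar K^{1+o(1)}$ points.

Let $x^1$ be the point of $\Gamma_1$ nearest to $x$, and $x^0$ the point of $\Gamma_0$ nearest to $x^1$. Since $\|\varepsilon\|\le n$ w.p.a.1, (A.1) gives

$$\max_K\sup_x|Z_K(x)-Z_K(x^1)|\le C/n\quad\text{w.p.a.1}. \tag{A.4}$$

Under Assumption 2.2, let $T_n=n^{1/q}\log n$, and let $\bar\varepsilon_i$ be $\varepsilon_i1\{|\varepsilon_i|\le T_n\}$ minus its conditional mean. No error exceeds $T_n$ in absolute value w.p.a.1, and each subtracted mean is at most $CT_n^{1-q}$ in absolute value. Therefore

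$$\max_K\sup_x|Z_K(x)-a_K(x)'\bar\varepsilon|\le C\sqrt n\,T_n^{1-q}\le Cn^{-1/6}\quad\text{w.p.a.1}. \tag{A.5}$$

Moreover $\operatorname{Var}(a_K(x)'\bar\varepsilon|X)\le1$ and $T_n\sqrt{\bar K/n}\le n^{-\gamma/2}\log n$.

**Lemma 1.** *Under Assumption 2.1 and either Assumption 2.2 or 6.1,*

$$\max_K\sup_x|Z_K(x)-Z_K(x^0)|=o_p(1),\qquad\max_K\sup_x|Z_K(x)|\le c_n+o_p(c_n).$$

*Under Assumptions 2.1 and 6.1, also $\sup_x|Z_{\bar K}(x)|\ge c_n-o_p(c_n)$.*

*Proof.* Under Assumption 2.2, replace $\varepsilon$ by $\bar\varepsilon$ using (A.5). By (A.2) and Bernstein's inequality, or by the normal tail bound under Assumption 6.1,

$$P(|Z_K(x)|>u\,|X)\le2e^{-(1-o(1))u^2/2}\qquad\text{for }0\le u\le C\sqrt{\log n}.$$

By (A.1) and (A.2), the same bound holds for $(\log\bar K)^3(Z_K(x^1)-Z_K(x^0))/C$.

A union bound over $\mathcal K_n\times\Gamma_1$, together with (A.4), proves the first claim. A union bound over $\mathcal K_n\times\Gamma_0$, which has $\bar K^{1+o(1)}$ elements, then proves the second.

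For the last claim, let $\delta=1/\log\bar K$ and apply (A.3) with $v=\Omega a_{\bar K}(x)$. It shows that the points whose correlation with a given $x$ exceeds $\delta$ have measure at most $C/(\delta^2\bar K)$. We can therefore choose successively at least $\delta^2\bar K/C$ points with pairwise correlations at most $\delta$. By Slepian's inequality, the maximum of $Z_{\bar K}$ over them stochastically dominates $\sqrt\delta\,G_0+\sqrt{1-\delta}\max_jG_j$, where the $G_j$ are independent standard normal variables. This equals $c_n+o_p(c_n)$. *Q.E.D.*

The next lemma extends the reflection inequality to non-normal errors.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent with mean zero, $E|\xi_i|^3\le C$ and $|\xi_i|\le2T$, where $T\ge1$. Let $a_1,\dots,a_N\in\mathbb R^n$ satisfy $\operatorname{Var}(a_j'\xi)\le1$, $\|a_j\|\le C$ and $\|a_j\|_\infty\le A$. For $b\in\mathbb R^N$, put*

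$$\Delta=\max_j(b_j+a_j'\xi)-\max_j(b_j-a_j'\xi).$$

*If $\lambda>0$ and $\lambda AT\le1$, then for every $z\ge0$,*

$$P\big(\Delta>2z+(2\log N+1)/\lambda\big)\le\bar\Phi(z)+C\lambda^3A,$$

*where $C$ does not depend on $b$.*

*Proof.* For $s\in\mathbb R^N$, let

$$F(s)=\log\sum_je^{\lambda(b_j+s_j)}-\log\sum_je^{\lambda(b_j-s_j)}.$$

At $s=(a_j'\xi)_j$ we have $|F(s)-\lambda\Delta|\le\log N$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $f=\phi(F-2\lambda z-\log N)$. Then $f=1$ on the event in the lemma, and $f>0$ only if $\Delta>2z$.

Let $G_i$ be independent centered normal variables with the variances of the $\xi_i$. If $\xi$ is replaced by $G$, Theorem 3.1 gives $Ef\le\bar\Phi(z)$. It remains to bound the effect of this replacement.

Let $p_j(s)$ be the sum of the $j$th normalized exponential weights in the two sums defining $F$, so that $\sum_jp_j=2$. The directional derivatives of each logarithm are cumulants under its weights. By Hölder's inequality and direct comparison of the weights,

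$$|\partial_v^3f(s)|\le C\lambda^3\sum_jp_j(s)|v_j|^3,\qquad p_j(s+v)\le e^{2\lambda\|v\|_\infty}p_j(s). \tag{A.6}$$

Put $v_i=(a_{1i},\dots,a_{Ni})'$. Independently over $i$, let $\zeta_i$ equal $G_i$ with probability $t$ and $\xi_i$ otherwise. Write $S_t=\sum_iv_i\zeta_i$ and $S_t^{(i)}=S_t-v_i\zeta_i$. Then

$$\frac d{dt}Ef(S_t)=\sum_iE\big[f(S_t^{(i)}+v_iG_i)-f(S_t^{(i)}+v_i\xi_i)\big].$$

Expand each term around $S_t^{(i)}$. The terms up to second order cancel. The moments $E|G_i|^3e^{2\lambda A|G_i|}$ and $E|\xi_i|^3e^{2\lambda A|\xi_i|}$ are bounded, so (A.6) bounds the absolute value of the derivative by

$$C\lambda^3\sum_j\sum_i|a_{ji}|^3Ep_j(S_t^{(i)}).$$

By (A.6) and independence,

$$Ep_j(S_t)\ge Ep_j(S_t^{(i)})\,Ee^{-2\lambda A|\zeta_i|}\ge Ep_j(S_t^{(i)})/C .$$

The bound is therefore at most $C\lambda^3\max_j\sum_i|a_{ji}|^3\le C\lambda^3A$. Integrate over $t\in[0,1]$. *Q.E.D.*

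### A.3 Proof of Theorem 4.1

Put $\Delta_K=\|e_{\bar K}+b_K\|_s-\|e_{\bar K}-b_K\|_s$. The triangle inequality gives

$$\|\widehat g_{\bar K}+\widehat g_K-2g_0\|_s\le\|e_{\bar K}+b_K\|_s+\|e_K\|_s+\|b_{\bar K}\|_s,$$

$$\|e_{\bar K}-b_K\|_s\le H_K+\|e_K\|_s+\|b_{\bar K}\|_s .$$

Hence

$$\Big\|\frac{\widehat g_{\bar K}+\widehat g_K}2-g_0\Big\|_s\le\frac{H_K}2+\frac{\Delta_K}2+\|e_K\|_s+\|b_{\bar K}\|_s. \tag{A.7}$$

Choose $\delta_n\to0$, with $\delta_n\ge1/\log n$, such that w.p.a.1

$$\|b_{\bar K}\|_s\le B_n+\delta_n/c_n,\qquad\max_K\|\widehat s_K/s_K-1\|_\infty\le\delta_n/c_n^2 .$$

Put $\epsilon_n=\sqrt{\delta_n}/c_n$.

*Bounding $\Delta_K$.* Given $X$, the function $b_K/s_{\bar K}$ is nonrandom. Apply Lemma 2 with $\xi=\bar\varepsilon$ and indices $j=(\eta,u)\in\{-1,1\}\times\Gamma_1$, where

$$a_j=\eta\,a_{\bar K}(u),\qquad b_j=\sup_{x:\,x^1=u}\eta\,b_K(x)/s_{\bar K}(x).$$

Call the resulting difference of maxima $\bar\Delta_K$. By (A.4) and (A.5), $\max_K|\Delta_K-\bar\Delta_K|\le Cn^{-1/6}$ w.p.a.1.

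Take $T=T_n$, $A=C\sqrt{\bar K/n}$ and $\lambda=n^{\gamma/8}$. For large $n$, Lemma 2 gives

$$P(\bar\Delta_K>2z_n-3\epsilon_n|X)\le\bar\Phi(z_n-2\epsilon_n)+Cn^{-\gamma/8}.$$

Since $z_n\epsilon_n\to0$, the first term is $(1+o(1))\alpha_n/M$. Sum over the $M=n^{o(1)}$ smaller models. With probability at least $1-\alpha_n-o(1)$, we get $\Delta_K/2\le z_n-\epsilon_n$ for all of them.

*The other terms.* By Lemma 1, w.p.a.1 $\|e_K\|_s\le2\widehat\pi_Kc_n$ for all $K$. By (A.1), $\widehat\pi_K\le C$ w.p.a.1. A model with $\widehat H_K>3c_n$ covers trivially. For the others, $H_K\le\widehat H_K+C\delta_n/c_n$.

The right side of (A.7) is thus at most

$$\widehat H_K/2+z_n+2\widehat\pi_Kc_n+B_n-\epsilon_n+C\delta_n/c_n .$$

This is at most $Cc_n$. Replacing $s_{\bar K}$ by $\widehat s_{\bar K}$ on the left side of (A.7) therefore costs at most another $C\delta_n/c_n$. Since $\delta_n/c_n=o(\epsilon_n)$, every $CB_K$ covers $g_0$. *Q.E.D.*

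### A.4 Proof of Corollary 4.1

We have $CB\subset CB_{\mathtt{sup}}$, and by Theorem 4.1 all the $CB_K$ cover w.p.a.1. This proves the statement on coverage. Lemma 1, applied to normal errors with covariance $\operatorname{Var}(\varepsilon|X)$, gives $c^{\sup}_{1-\alpha}/c_n\to_p1$. This completes part 1.

By (A.1) and Assumption 4.2, $\widehat\pi_{K_n}=o_p(1)$ and $\widehat H_{K_n}=(1+o_p(1))H_{K_n}$. Also $z_n=o(c_n)$. If $\widehat H_{K_n}\le3c_n$, part 2 follows by comparing $CB$ with both $CB_{K_n}$ and $CB_{\mathtt{sup}}$. Otherwise the minimum in part 2 equals $c_n$ w.p.a.1, and $CB_{\mathtt{sup}}$ suffices.

Under (4.2), Lemma 1 gives $H_{K_n}\le\|e_{\bar K}\|_s+\|e_{K_n}\|_s+o_p(c_n)\le c_n+o_p(c_n)$. This proves part 3. *Q.E.D.*

### A.5 Proof of Theorem 5.1

The next lemma says that it is hard to detect the addition of one random spike, and hard to detect the removal of one spike from a known list.

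**Lemma 3.** *Let $G$ be a standard normal vector. Let $\nu_1,\nu_2,\dots$ be i.i.d. symmetric random vectors, independent of $G$, with $\|\nu_1\|^2\le\Lambda$ and $E(\nu_1'\nu_2)^2\le\kappa$.*

*(a) $TV(G+\nu_1,G)\le\sqrt{\kappa e^\Lambda}$.*

*(b) Let $D$ be the total variation distance between $m^{-1}\sum_{j\le m}N(-\nu_j,I)$ and $N(0,I)$, given the $\nu_j$. For $\tau>0$ and $0<u\le1$,*

$$(ED)^2\le2u+2\bar\Phi(\tau)+e^{\Lambda/2+\tau\sqrt\Lambda}\big(1/m+\kappa/u^2\big).$$

*Proof.* (a) The chi-square divergence is $Ee^{\nu_1'\nu_2}-1$. By symmetry this equals $E\cosh(\nu_1'\nu_2)-1\le\kappa e^\Lambda$.

(b) Let $L_j=\exp(-\nu_j'G-\|\nu_j\|^2/2)$ and $T=e^{\Lambda/2+\tau\sqrt\Lambda}$. Put $\tilde L_j=L_j1\{L_j\le T\}$, and let $\tilde L$ be the average of $\tilde L_1,\dots,\tilde L_m$. Then

$$ED=E\Big(1-m^{-1}\sum_jL_j\Big)_+\le E|1-\tilde L| .$$

Under $N(-\nu_j,I)$, $\log L_j$ is normal with mean $\|\nu_j\|^2/2$ and variance $\|\nu_j\|^2$. Hence $E\tilde L\ge1-\bar\Phi(\tau)$.

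Given the $\nu_j$, we have $E\tilde L_j\tilde L_l\le\min\{e^{\nu_j'\nu_l},T\}$. Use the first bound when $j\ne l$ and $|\nu_j'\nu_l|\le u$, and the second otherwise. By Markov's inequality,

$$E\tilde L^2\le e^u+T(1/m+\kappa/u^2).$$

Expand $E(1-\tilde L)^2$ and use $e^u-1\le2u$. *Q.E.D.*

*Proof of Theorem 5.1.* Treat part 1 as the case $h=1$. Let $\mathcal N$ be the complement of $\mathcal W(h/2-\epsilon,\epsilon)$. Choose $r$ and $r_1$ with $h/2-\epsilon<r<r_1<h/2$, so that $r_1<1$. Put

$$\mu=rc_n,\qquad m=\lceil\bar K^{r_1^2}\rceil,\qquad k=\lceil\log\bar K\rceil,\qquad t=(\log\bar K)^{-2}.$$

**Step 1: a random perturbation.** Let

$$u(x)=P_{\bar K}(x)/\|P_{\bar K}(x)\|,\qquad s^\circ(x)=\sigma\|P_{\bar K}(x)\|/\sqrt n .$$

On $\mathcal E_n$, $s_{\bar K}/s^\circ\to1$ uniformly. By Assumption 2.1, $u$ is $C\bar K^{1/d}$-Lipschitz and

$$\int(\ell'u(x))^2dx\le C\|\ell\|^2/\bar K\quad\text{for every }\ell\in\mathbb R^{\bar K}. \tag{A.8}$$

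Independently of $X$, draw a list $\omega$ of $km$ i.i.d. marks $(\xi_j,\eta_j)$, arranged in $k$ groups of size $m$. Here $\xi_j$ is uniform on $\mathcal X$ and $\eta_j$ is an independent random sign. Put $v_j=\eta_ju(\xi_j)$.

Say that marks $i\ne j$ *conflict* if $|u(x)'v_i|>t$ and $|u(x)'v_j|>t$ for some $x$. In that case both quantities exceed $t/2$ on a set of measure at least $t^d/(C\bar K)$, so

$$\int(u(x)'v_i)^2(u(x)'v_j)^2dx\ge t^{d+4}/(C\bar K).$$

By (A.8), this integral has mean at most $C/\bar K^2$. A given pair therefore conflicts with probability at most $\bar K^{-1+o(1)}$.

Let $I$ be the set of marks that conflict with no other. It does not depend on the signs. Define

$$\beta_\omega=\mu\sum_{j\in I}v_j,\qquad\theta_\omega(x)=u(x)'\beta_\omega,\qquad g_\omega=g_0+s^\circ\theta_\omega .$$

Since $s^\circ\theta_\omega=\sigma P_{\bar K}'\beta_\omega/\sqrt n$, we have $g_\omega\in g_0+\mathcal S_{\bar K}$.

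Let $A=P^{\bar K}/\sqrt n$. Under $g_\omega$, the vector with entries $(y_i-g_0(x_i))/\sigma$ is $N(A\beta_\omega,I_n)$ given $X$. On $\mathcal E_n$, the vectors $\nu_j=\mu Av_j$ satisfy the conditions of Lemma 3 with

$$e^{\Lambda/2}=\bar K^{r^2+o(1)},\qquad\kappa=\bar K^{-1+o(1)}. \tag{A.9}$$

**Step 2: removing $k$ spikes goes unnoticed.** Let $\mathbb P$ be the law of $(X,\omega,y)$ when $y$ is generated from $g_\omega$.

To define a second law $\mathbb Q$, draw one index $J_l$ uniformly from each group, independently. Delete these $k$ marks to obtain a list $\omega^-$, and generate $y$ from $g_{\omega^-}$. Let $\mathbb Q$ be the resulting law of $(X,\omega,y)$, where $\omega$ is still the full list.

All the $J_l$ lie in $I$ except with probability at most $k^2m\bar K^{-1+o(1)}=o(1)$. On that event, $\beta_{\omega^-}=\beta_\omega-\mu\sum_lv_{J_l}$. Given $(X,\omega)$, the $k$ removals are independent, and convolution does not increase total variation distance. Thus

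$$TV(\mathbb P,\mathbb Q)\le k\,ED+o(1),$$

with $D$ as in Lemma 3(b) and $X\in\mathcal E_n$.

In that lemma take $\tau=\delta c_n$ and $u=\bar K^{-\delta}$, for a small fixed $\delta>0$. By (A.9) and $r<r_1<1$, $ED$ is bounded by a negative power of $\bar K$. Therefore $TV(\mathbb P,\mathbb Q)\to0$.

**Step 3: the band must be wide.** Let $\mathcal C$ be the event that $L\le g_\omega\le U$ on $\mathcal X$. By (5.1), $\mathbb P(\mathcal C)\ge1-\alpha-o(1)$. By Step 2 the same holds under $\mathbb Q$.

For $j\in I$,

$$\eta_j\theta_\omega(\xi_j)=\mu+\mu\sum_{i\in I,\,i\ne j}v_i'v_j .$$

By (A.8) and the independence of the signs, the last term has second moment at most $C\mu^2km/\bar K$. So w.p.a.1 every deleted mark satisfies $\eta_j\theta_\omega(\xi_j)\ge\mu-1$.

Call a pair $(x,\eta)$ *missed* if $[L(x),U(x)]$ contains no number $a$ with $\eta(a-g_0(x))\ge(\mu-1)s^\circ(x)$. By the previous paragraph, on $\mathcal C$ no deleted mark is missed, apart from an event of probability $o(1)$.

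On $\mathcal N\cap\mathcal E_n$, for large $n$, the width is below $2(\mu-1)s^\circ(x)$ on a set of measure greater than $\epsilon$. At each point of that set, at least one of the two signs is missed.

In the construction of $\mathbb Q$, the $k$ deleted marks are i.i.d. and independent of $(X,y)$. Consequently,

$$\mathbb Q(\mathcal N\cap\mathcal C)\le(1-\epsilon/2)^k+o(1)\to0 .$$

Hence $\mathbb Q(\mathcal N)\le\alpha+o(1)$, and by Step 2,

$$\mathbb P(\mathcal N)\le\alpha+o(1). \tag{A.10}$$

**Step 4: proof of part 1.** Here $r<r_1<1/2$. The probability of any conflict is at most $(km)^2\bar K^{-1+o(1)}=o(1)$. Add the $km$ independent vectors $\nu_j$ one at a time, and apply Lemma 3(a) with (A.9). The total variation distance between $P_{g_0}$ and the law of $(X,y)$ under $\mathbb P$ is at most

$$km\sqrt{\kappa e^\Lambda}+o(1)=\bar K^{r_1^2+r^2-1/2+o(1)}+o(1)\to0 .$$

With (A.10), this gives $P_{g_0}(\mathcal N)\le\alpha+o(1)$.

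**Step 5: proof of part 2.** I first show that $\mathbb P(H_{K_n}\le hc_n)\to1$.

Fix a vector $\ell$ with $\|\ell\|\le1$. By (A.8), the number of $j$ with $|\ell'v_j|>t$ is binomial with mean at most $Ckm/(\bar Kt^2)\le\bar K^{-\delta}$, for some $\delta>0$. It reaches an integer $D_0$ with probability at most $\bar K^{-\delta D_0}$.

Next let $V=\sum_j(\ell'v_j)^21\{|\ell'v_j|\le t\}$. Since $e^a\le1+2a$ on $[0,1]$, we have $Ee^{V/t^2}\le\exp(2\bar K^{-\delta})\le2$. Thus $V\le t^2(\log\bar K)^{3/2}$ except with probability $2\exp(-(\log\bar K)^{3/2})$. Hoeffding's inequality for the signs then gives

$$\Big|\sum_{j\in I}\ell'v_j\,1\{|\ell'v_j|\le t\}\Big|\le(\log\bar K)^{-1/2}, \tag{A.11}$$

except with total probability at most $4\exp(-(\log\bar K)^{3/2}/2)$.

For a large fixed $D_0$, the bound on the count and (A.11) therefore hold w.p.a.1 simultaneously over any $Cn^{3d}$ vectors $\ell$ that depend only on $X$. I apply this to two families indexed by $\Gamma_1$. In both, $\ell(x)$ is $C\bar K^{1/d}$-Lipschitz. Since $\|\beta_\omega\|\le n$, passing from $\Gamma_1$ to $\mathcal X$ costs $O(1/n)$.

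*The smaller model does not fit the spikes.* Its fit to $s^\circ\theta_\omega$, divided by $s^\circ(x)$, equals $\ell(x)'\beta_\omega$, where

$$\ell(x)=\sigma A'w_{K_n}(x)/s^\circ(x),\qquad\|\ell(x)\|\le C\sqrt{K_n/\bar K}.$$

This is uniformly at most $\mu\{CD_0\sqrt{K_n/\bar K}+(\log\bar K)^{-1/2}\}+o(1)=o(c_n)$ in absolute value. The largest model reproduces $s^\circ\theta_\omega$ exactly. By (4.2) and Lemma 1,

$$H_{K_n}\le\sup_x\Big|\frac{s^\circ(x)}{s_{\bar K}(x)}\theta_\omega(x)+Z_{\bar K}(x)\Big|+o_p(c_n).$$

*The spikes occupy few grid points.* Take $\ell(x)=u(x)$, and let $S$ be the set of $x\in\Gamma_1$ with $\max_j|u(x)'v_j|>t$. By the definition of $I$, at most one $j\in I$ has $|u(x)'v_j|>t$. So (A.11) gives

$$|\theta_\omega(x)|\le\mu1\{x\in S\}+O(1)\quad\text{on }\Gamma_1 .$$

If $x\in S$, then $\max_j|u(x^0)'v_j|>t/2$ for large $n$. By (A.8), the expected number of points of $\Gamma_0$ with this property is at most $\bar K^{r_1^2+o(1)}$. These points are independent of the errors. A normal union bound and Lemma 1 give $\max_{x\in S}|Z_{\bar K}(x)|\le r_1c_n+o_p(c_n)$.

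Combining these bounds,

$$H_{K_n}\le\max\{1,\,r+r_1\}\,c_n+o_p(c_n).$$

Since $\max\{1,r+r_1\}<h$, we have $p_n:=\mathbb P(H_{K_n}>hc_n)\to0$.

Finally, the lists $\omega$ with $P_{g_\omega}(H_{K_n}>hc_n)\le\sqrt{p_n}$ have probability at least $1-\sqrt{p_n}$. One of them satisfies $P_{g_\omega}(\mathcal N)\le\mathbb P(\mathcal N)/(1-\sqrt{p_n})$, which is at most $\alpha+o(1)$ by (A.10). Take $g_n=g_\omega$ for that list. *Q.E.D.*

### A.6 Proof of Theorem 6.1

Let

$$D_n=\|\widehat g_{\bar K}-\widehat g_{K_n}\|_\infty,\qquad\Delta=\|e_{\bar K}+b_{K_n}\|_\infty-\|e_{\bar K}-b_{K_n}\|_\infty .$$

Condition on $X$. Since $e_{\bar K}$ is continuous, both suprema in $\Delta$ may be taken over a countable set of points $x$ for which the pairs $(x,b_{K_n}(x))$ are dense in the graph of $b_{K_n}$. After scaling by $\sup_xs_{\bar K}(x)\le C\sqrt{\bar K/n}$, (3.2) and the symmetry of $\Delta$ give $|\Delta|=O_p(\sqrt{\bar K/n})=o_p(R_n)$.

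By (A.1) and Lemma 1, $\|e_{K_n}\|_\infty=o_p(R_n)$, and $\|e_{\bar K}\|_\infty\ge R_n/C$ w.p.a.1. The derivation of (A.7) holds in any norm, so

$$\Big\|\frac{\widehat g_{\bar K}+\widehat g_{K_n}}2-g_0\Big\|_\infty\le\frac{D_n}2+o_p(R_n).$$

The triangle inequality gives $\|e_{\bar K}-b_{K_n}\|_\infty\ge\|e_{\bar K}\|_\infty-\Delta/2$. Hence $D_n\ge R_n/C$ w.p.a.1, and the remainder above is at most $\epsilon D_n$ w.p.a.1. This proves coverage.

If $\|b_{K_n}\|_\infty=o_p(R_n)$, then $D_n=\|\widehat g_{\bar K}-g_0\|_\infty+o_p(R_n)$. Together with $D_n\ge R_n/C$ w.p.a.1, this gives the statement on the width. *Q.E.D.*
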